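# The Fastest Rate of Concentration of Empirical Distribution Functions for Exchangeable Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close the empirical distribution function of $n$ observations can be to its mean when their joint distribution is exchangeable and log-concave, with non-degenerate marginals. The main example is a random point of a permutation-invariant convex body. The smallest possible order of the expected Kolmogorov distance is shown to be $(\log n/n)^{3/5}$. The same holds for the Lévy distance when the observations have variance one. This order is attained by the uniform distribution on the permutohedron generated by any density $e^{-V}$ on the line with $V''$ continuous and bounded between two positive constants. As an application, we construct isotropic convex bodies for which the Kolmogorov–Smirnov statistic has a uniform limit law.

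# Chapter 1. Introduction

Concentration bounds for dependent data usually measure how much is lost in comparison with independent sampling. Dependence can also help, as it does in stratified sampling. One of the schemes studied in the thesis of J. H. Kim [10] takes the observations to be the coordinates of a random point in a convex body, and bounds the distance from their empirical distribution function to its mean from above. We consider the opposite question for this scheme. Can a convex body that treats all observations alike produce a more evenly spread sample than independence does, and by how much?

It can, but only up to a definite limit. For every exchangeable log-concave distribution with non-degenerate marginals, the expected Kolmogorov distance is at least $c(\log n/n)^{3/5}$, where $c>0$ is absolute. A uniform point in the convex hull of the permutations of the normal scores attains this order, including the logarithm.

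The exponent has a heuristic explanation. On an interval of length $\delta$, independent sampling produces an error of order $\sqrt{\delta/n}$. A symmetric convex constraint cannot stop neighboring observations from moving towards each other. Such a move is opposed only by entropy, through the curvature of the marginal log-density, and this is felt at the level $\delta^3$. The two quantities agree when $\delta=n^{-1/5}$.

Chapter 2 states the problem and reviews earlier work. The lower bound is proved in Chapter 3 and the upper bound in Chapter 4. Chapter 5 combines them and treats isotropic convex bodies. A deterministic inequality needed for the upper bound is proved in Appendix A.

# Chapter 2. The Problem of Evenly Spread Samples

## 2.1 Notation and Formulation of the Problem

For $x\in\mathbf R^n$, $n\ge2$, put
$$F_x(t)=\frac1n\operatorname{card}\{i\le n:x_i\le t\}.$$
Given a random vector $X$, we write $F_n=F_X$ and $F=\mathbf EF_n$. Distribution functions are identified with the corresponding measures. The Kolmogorov distance is $\rho(F,G)=\sup_t|F(t)-G(t)|$, and $L$ denotes the Lévy distance. Throughout,
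$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{3/5},\qquad \mathbf 1=(1,\dots,1).$$

A distribution on $\mathbf R^n$ is *exchangeable* if it is invariant under permutations of the coordinates. It is *log-concave* if it has a log-concave density on some affine subspace. When both properties hold, $F$ is the common law of the $X_i$. It then has a log-concave density, unless it is degenerate, that is, a point mass.

**Problem.** Find the smallest possible order of $\mathbf E\rho(F_n,F)$ over all exchangeable log-concave distributions on $\mathbf R^n$ with non-degenerate $F$.

Either hypothesis alone gives a trivial answer. Independent $X_i$, uniform on $(\frac{i-1}n,\frac in)$, have a log-concave joint law and satisfy $\rho(F_n,F)\le1/n$ (cf. [4], Example 1). Listing them in random order gives an exchangeable sample with the same property. On the other hand, $\rho(F_n,F)\ge\frac1{2n}$ whenever $F$ is continuous.

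## 2.2 Some Earlier Results

For independent observations with a common continuous law, $\mathbf E\rho(F_n,F)$ is of order $n^{-1/2}$; see [7]. Under a Poincaré-type inequality with constant $\sigma^2$, Kim [10] obtained
$$\mathbf EL(F_n,F)\le C\sqrt{1+\sigma}\;\frac{\log(n+1)}{n^{1/4}}.$$
Under the same hypothesis and with equal means, Bobkov and Götze [4] bounded the expected Kantorovich distance by $C\sigma(\log n/n)^{1/3}$. The Kannan–Lovász–Simonovits conjecture has now been proved (see [3]), so both bounds apply to isotropic log-concave vectors with an absolute $\sigma$. Arnese and Lacker [1] bound variances of additive functionals under two-sided conditions on the Hessian of the joint log-density. Kabluchko, Prochno and Sonnleitner [9] found the limiting empirical distribution for a family of permutation-invariant polytopes, the Lorentz balls.

These works give upper bounds or limits. We are not aware of an earlier study of the Problem, or of the fluctuations of $F_n$ for a uniform point of a permutohedron.

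The quantity $\varepsilon_n$ is known in a different setting. For independent data, under smoothness and curvature assumptions, it bounds the distance on compact intervals between $F_n$ and certain shape-constrained estimators. This is due to Balabdaoui and Wellner [2] for convex densities, and to Dümbgen and Rufibach ([6], Theorem 4.4) for log-concave ones. We borrow two ideas from that literature, see also [8]. One is to test an extremal property against piecewise linear perturbations. The other is to bound the gaps between the points where two integrated distribution functions touch.

## 2.3 Permutohedra

Let $G$ be a continuous distribution function with mean zero, and put
$$v_k=n\int_{(k-1)/n}^{k/n}G^{-1}(u)\,du,\qquad k=1,\dots,n.$$

**Definition 2.1.** The permutohedron $\Pi_n(G)$ is the convex hull of all permutations of $(v_1,\dots,v_n)$.

This polytope has dimension $n-1$ and lies in the hyperplane $\sum y_i=0$. The uniform distribution on it is exchangeable and log-concave. Introduce
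$$S_y(t)=\int_{-\infty}^t(G-F_y)\,ds=\int(t-s)_+\,dG(s)-\frac1n\sum_{i=1}^n(t-y_i)_+ .$$
By Rado's theorem and the standard descriptions of majorization and convex order [11], each of the following is equivalent to $y\in\Pi_n(G)$:
$$\sum y_i=0\quad\text{and}\quad S_y\ge0\text{ on }\mathbf R;\tag{2.1}$$
$$\int f\,dF_y\le\int f\,dG\quad\text{for every convex }f.\tag{2.2}$$
If $\sum y_i=0$, the inequality in (2.1) holds automatically outside $[\min y_i,\max y_i]$.

# Chapter 3. Lower Bounds for Exchangeable Log-Concave Data

Let $\mu$ be an exchangeable log-concave distribution, and let $G$ have a log-concave density $p=e^{-V}$. We bound the measure of the open set
$$E=\{x\in\mathbf R^n:\rho(F_x,G)<\varepsilon\}.$$
As in a Peierls argument, we construct many disjoint images of $E$ whose measures are not much smaller than $\mu(E)$.

Convolving $\mu$ with a small spherical Gaussian and using that $E$ is open, we may assume that $\mu$ has density $e^{-U}$, where $U$ is smooth, convex and symmetric. Monotonicity of $\nabla U$, applied to $x$ and to the point obtained by exchanging $x_i$ and $x_k$, gives
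$$\partial_iU(x)\le\partial_kU(x)\quad\text{whenever }x_i<x_k.\tag{3.1}$$

## 3.1 Flows That Increase the Density

Suppose that, for some $a>0$,
$$p\le1/a\ \text{ on }\mathbf R,\qquad p\ge a\ \text{ and }\ |V'|\le1/a\ \text{ on }[0,1].\tag{3.2}$$
Constants in this section depend on $a$ only.

Take an integer $J\ge2$, and put $\delta=1/J$ and $I_j=[(j-1)\delta,j\delta]$ for $1\le j\le J$. Fix a non-zero smooth function $b\ge0$ with compact support in $(0,1)$, and let $b_j(t)=b(t/\delta-j+1)$. Define
$$A_j(x)=\int b_j\,dF_x,\qquad A_j'(x)=\int b_j'\,dF_x,\qquad T_j(x)=\int_{I_j}(G-F_x)\,dt.$$
The numbers $\alpha_j=\int b_j\,dG$ are of order $\delta$. Integration by parts gives $\int b_j'\,dG=\lambda_j\alpha_j$, where $\lambda_j$ is an average of $V'$ over $I_j$. Hence the differences $\gamma_j=\lambda_{j+1}-\lambda_j$ satisfy
$$\gamma_j\ge0,\qquad\sum_{j<J}\gamma_j\le2/a.\tag{3.3}$$

For $j<J$, let $\Psi^j_\tau$ be the flow of the smooth bounded vector field
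$$w_i(x)=\frac1\delta\big[b_j(x_i)A_{j+1}(x)-b_{j+1}(x_i)A_j(x)\big],\qquad i=1,\dots,n.$$
It moves the observations in $I_j$ to the right and those in $I_{j+1}$ to the left. Each stays in its own interval, and all other observations are fixed.

**Lemma 3.1.** *There are positive constants $c_1,C_1,C_2$ such that, if $C_1\varepsilon\le\tau\le c_1\delta$, then*
$$\mu(\Psi^j_\tau E)\ge\mu(E)\exp\{-C_2n\tau(\delta\gamma_j+\tau/\delta)\}.\tag{3.4}$$
*Moreover, the sets $E,\Psi^1_\tau E,\dots,\Psi^{J-1}_\tau E$ are pairwise disjoint.*

*Proof.* By (3.1),
$$\langle\nabla U,w\rangle=\frac1{n\delta}\sum_{i,k}b_j(x_i)b_{j+1}(x_k)(\partial_iU-\partial_kU)\le0,$$
so the density of $\mu$ does not decrease along the flow. Since $b_j$ and $b_{j+1}$ have disjoint supports,
$$\operatorname{div}w=\frac n\delta\,(A_j'A_{j+1}-A_{j+1}'A_j).$$

We take $C_1\ge1\ge c_1$ and follow a trajectory starting in $E$. The empirical masses of $I_j$ and $I_{j+1}$ are conserved and are at most $C\delta$. Thus $|w_i|\le C$, and up to time $\tau$ the Kolmogorov distance to $G$ is at most $\varepsilon+C\tau\le C'\tau$. Integrating by parts, we have on this part of the trajectory
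$$|A_k-\alpha_k|\le C\tau,\qquad|A_k'-\lambda_k\alpha_k|\le C\tau/\delta.$$
If $c_1$ is small, all $A_k$ are of order $\delta$, and
$$\operatorname{div}w=\frac n\delta\big(-\gamma_j\alpha_j\alpha_{j+1}+O(\tau)\big)\ge-C_2n(\delta\gamma_j+\tau/\delta).$$
Liouville's formula for the Jacobian now gives (3.4).

On $E$ we have $|T_k|\le\delta\varepsilon$ for all $k$. The flow $\Psi^j$ preserves $T_k$ for $k<j$, while it increases $T_j$ at the rate $A_jA_{j+1}/\delta\ge c\delta$. So, if $C_1$ is large, then at every point of $\Psi^j_\tau E$ the first index $k$ with $T_k>\delta\varepsilon$ is $k=j$. This proves disjointness. $\square$

## 3.2 Lower Bounds in the Kolmogorov Distance

A common increasing affine transformation of the observations and of $G$ does not change $\rho$. We use this freedom in two ways.

**Case I: general $G$.** Arrange that $G(-2)=1/4$ and $G(2)=3/4$. The function $p\circ G^{-1}$ is concave on $(0,1)$ (see [5], Appendix B), so $p\ge\frac14\sup p$ on $[-2,2]$. The average of $p$ over this interval is $1/8$. Therefore $\sup p\le1/2$, and $p\ge1/32$ on $[-2,2]$. The convex function $V$ oscillates by at most $\log4$ there, so $|V'|\le\log 4$ on $[0,1]$. Thus (3.2) holds with $a=1/32$.

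Choose
$$J=\lceil(n/\log n)^{1/5}\rceil,\qquad\varepsilon=c_0\delta^3,\qquad\tau=C_1\varepsilon,$$
with a small absolute $c_0>0$. Note that $\varepsilon\ge c_0\varepsilon_n/8$. By (3.3), at least half of the indices $j<J$ satisfy $\gamma_j\le C\delta$. For these, the exponent in (3.4) is at most $Cc_0n\delta^5\le\frac1{20}\log n$ in absolute value. By disjointness,
$$\frac{J-1}2\,n^{-1/20}\mu(E)\le1,$$
and hence $\mu(E)\le Cn^{-1/10}$.

**Case II: $V$ is affine on some interval.** Arrange that this interval contains $[0,1]$ in its interior. Then (3.2) holds with some $a=a(G)$. Take $J=2$, so that $\gamma_1=0$, and consider the sets $\Psi^1_{kC_1\varepsilon}E$ for integers
$$0\le k\le\frac{c_1}{2C_1\varepsilon\sqrt n}.$$
They are disjoint by Lemma 3.1 and the group property of the flow. By (3.4), each has measure at least $c\mu(E)$. Hence $\mu(E)\le C\varepsilon\sqrt n$.

We have proved the following.

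**Theorem 3.2.** *Let $X$ have an exchangeable log-concave distribution on $\mathbf R^n$, and let $G$ be any distribution function with a log-concave density $p$. Then, with absolute constants $c,C>0$,*
$$\mathbf P\{\rho(F_n,G)<c\varepsilon_n\}\le Cn^{-1/10}.$$
*If $\log p$ is affine on some interval, then also*
$$\mathbf P\{\sqrt n\,\rho(F_n,G)<r\}\le C_G\,r,\qquad r>0,$$
*where $C_G$ depends on $G$ only.*

The second statement shows that curvature of $\log p$ is needed for any improvement over $n^{-1/2}$. For example, no improvement is possible when $G$ is uniform or exponential.

# Chapter 4. Sampling from Permutohedra

In this chapter $G$ has mean zero and density $p=e^{-V}$, where $V\in C^2(\mathbf R)$ and, for some $\kappa\ge1$,
$$1/\kappa\le V''\le\kappa.\tag{4.1}$$
Constants depend on $G$ only, and $n$ is assumed to be large. The vector $Y$ is uniformly distributed on $\Pi_n=\Pi_n(G)$.

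Taylor's formula gives $p(t)\le Ce^{-ct^2}$. For $t\le1$ and $s\ge0$, it also gives $p(t-s)\le Ce^{-s}p(t)$ and
$$G(t)\le Cp(t),\qquad G(t-s)\le Ce^{-s}G(t),\qquad p(t-s)\ge cp(t)\ \text{ if }s\le\frac1{1+|t|}.\tag{4.2}$$
The right tail satisfies the mirror images of these bounds.

It is convenient to thicken $\Pi_n$ to a convex body. Put
$$\theta=n^{-0.69},\qquad K=\Pi_n+[-\theta,\theta]\mathbf 1,\qquad X=Y+\xi\mathbf 1,\tag{4.3}$$
where $\xi$ is uniform on $[-\theta,\theta]$ and independent of $Y$. Then $X$ is uniform on $K$.

## 4.1 Comparison with Independent Observations

We begin with a rough estimate.

**Lemma 4.1.** *With probability at least $1-1/n$, every interval $I$, bounded or not, satisfies*
$$|F_Y(I)-G(I)|\le C\big(\sqrt{\theta G(I)}+\theta\big).\tag{4.4}$$

*Proof.* Let $H=\int V\,dG$. The main step is the volume bound
$$\operatorname{vol}(K)\ge e^{nH-Cn\theta}.\tag{4.5}$$
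We obtain it from a stratified sample whose extreme observations are pushed inwards.

Let $m=\lceil n^{0.3}\rceil$, $t_-=G^{-1}(m/n)$ and $t_+=G^{-1}(1-m/n)$. By (4.2), $|t_\pm|\le C\sqrt{\log n}$ and $p\ge cm/n$ on $[t_-,t_+]$. Also, the numbers
$$g_-=\int_{-\infty}^{t_-}G\,ds,\qquad g_+=\int_{t_+}^\infty(1-G)\,ds$$
lie between $cn^{-0.7}/\log n$ and $Cn^{-0.7}$.

Consecutive quantiles $G^{-1}(k/n)$ in $[t_-,t_+]$ are at most $C/m$ apart. We may therefore cut this interval at such quantiles into $N\le Cn^{1/4}\sqrt{\log n}$ inner cells of length at most $n^{-1/4}$. Add the two outer cells $[t_--\frac1n,t_-]$ and $[t_+,t_++\frac1n]$. Let $\mathcal E$ be the set of $x$ having exactly $nG(I)$ coordinates in each inner cell $I$, and $m$ in each outer cell.

A multinomial distribution with integer means has its mode at the mean. By (4.2), each outer cell carries at least a fraction $c/n$ of the mass of the corresponding tail. Hence
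$$G^{\otimes n}(\mathcal E)\ge(n+1)^{-N-2}(c/n)^{2m}\ge e^{-n\theta}.$$

Given the assignment of indices to cells, the coordinates are independent. By Hoeffding's inequality, a 1-Lipschitz function $f$ on $[t_-,t_+]$ satisfies
$$\Big|\int_{[t_-,t_+]}f\,d(F_x-G)\Big|\le n^{-0.74},$$
except with conditional probability at most $2\exp(-2n^{0.02})$. Apply this to $V/(C\sqrt{\log n})$ and to the functions $(t-\cdot)_+$, with $t$ in a $\frac1n$-net of $[t_-,t_+]$ containing $t_+$. We obtain a set $\mathcal A\subset\mathcal E$ with $G^{\otimes n}(\mathcal A)\ge\frac12e^{-n\theta}$ on which
$$\frac1n\sum V(x_i)\ge H-C\theta,\qquad \bar x:=\frac1n\sum x_i=g_--g_+ +O(n^{-0.74}),$$
$$S_x(t)=g_-+O(n^{-0.74})\quad\text{for }t_--\tfrac1n\le t\le t_++\tfrac1n.$$
For the first bound we used that $V$ is bounded below, and that the two tails contribute $O(m\log n/n)$ to $H$.

For $x\in\mathcal A$ put $y=x-\bar x\mathbf 1$. For $t$ in the range just displayed,
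$$S_y(t-\bar x)=S_x(t)-\int_{t-\bar x}^tG\,ds\ge S_x(t)-\max(\bar x,0)\ge\min(g_-,g_+)-Cn^{-0.74}>0.$$
Thus $y\in\Pi_n$ by (2.1). Since $|\bar x|\le\theta$, we get $\mathcal A\subset K$. The density of $G^{\otimes n}$ on $\mathcal A$ is at most $e^{-nH+Cn\theta}$, and (4.5) follows.

Next, for $x=y+u\mathbf 1\in K$, inequality (2.2) gives
$$\frac1n\sum V(x_i)\le\int V(s+u)\,dG(s)\le H+C\theta.$$
Together with (4.5), this shows that the law of $X$ is at most $e^{Cn\theta}G^{\otimes n}$.

Under $G^{\otimes n}$, Bernstein's inequality shows that the bound (4.4) fails for a given interval with probability at most $2e^{-C'n\theta}$. Here $C'$ is as large as we wish if the constant in (4.4) is large. A union bound over intervals with endpoints $G^{-1}(k/n)$, $0\le k\le n$, proves (4.4) for $F_X$ and these intervals. Passing to arbitrary intervals, and from $X$ to $Y$, changes $G$-masses by $O(\theta)$ only. $\square$

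## 4.2 Piecewise Linear Perturbations

A typical point of $\Pi_n$ cannot be moved within $\Pi_n$ by a simple map having a large Jacobian.

Let $\mathcal Q$ consist of the continuous piecewise linear functions $q$ with four knots in $[-n,n]$ that vanish outside the extreme knots and satisfy $|q'|\le1/2$. Here $q'$ is the left derivative. Write $q(y)=(q(y_1),\dots,q(y_n))$.

**Lemma 4.2.** *With probability at least $1-1/n$, every $q\in\mathcal Q$ with $Y+q(Y)\in\Pi_n$ satisfies*
$$\int q'\,dF_Y\le\int q'^2\,dF_Y+C\,\frac{\log n}n.\tag{4.6}$$

*Proof.* By (2.1), a vector with zero sum and all coordinates in $[-2\theta,2\theta]$ belongs to $\Pi_n$. Hence $K\supset[-\theta,\theta]^n$, and by convexity
$$K+[-\theta/n,\theta/n]^n\subset K':=(1+1/n)K,\qquad\operatorname{vol}(K')\le e\operatorname{vol}(K).$$

Given $q\in\mathcal Q$ and $|u|\le\theta$, round the knots and values of the step function $q'(\cdot-u)$ towards zero to multiples of $n^{-6}$. The resulting function $\psi$ belongs to a fixed family with at most $n^C$ members. Its primitive $q^*(t)=\int_{-\infty}^t\psi\,ds$ differs from $q(\cdot-u)$ by at most $\theta/n$.

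The map $x\mapsto x+q^*(x)$ is a bi-Lipschitz bijection of $\mathbf R^n$ with Jacobian $\prod(1+\psi(x_i))$. Therefore
$$\mathbf E\Big[1_{\{X+q^*(X)\in K'\}}\prod_{i=1}^n(1+\psi(X_i))\Big]\le e.$$
By Markov's inequality, with probability at least $1-\frac1{2n}$, every member of the family for which $X+q^*(X)\in K'$ satisfies
$$\sum_{i=1}^n\log(1+\psi(X_i))\le C\log n.\tag{4.7}$$
If $Y+q(Y)\in\Pi_n$, this applies to the rounding of $q$ with $u=\xi$.

It remains to control the rounding error. Exchangeability, the relation $\sum Y_i=0$ and Lemma 4.1 give
$$\operatorname{Var}(Y_1-Y_2)=\frac{2n}{n-1}\,\mathbf E\int s^2\,dF_Y(s)\ge c.$$
A log-concave density on the line is bounded by the reciprocal of its standard deviation ([5], Appendix B). So, with probability at least $1-Cn^{-4}$, any two coordinates of $Y$ are more than $2n^{-6}$ apart. On this event $|\psi(X_i)-q'(Y_i)|\le n^{-6}$ for all but at most four indices. Now (4.6) follows from (4.7) and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. $\square$

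## 4.3 Inequalities for Third Differences

The rest of the argument is deterministic. Fix $y\in\Pi_n$ satisfying the conclusions of Lemmas 4.1 and 4.2. Write $S=S_y$, $Z=G-F_y$, and
$$\Delta_h^3Z(t)=Z(t+3h)-3Z(t+2h)+3Z(t+h)-Z(t).$$

Fix a point $t_0$ with $p_0:=p(t_0)\ge n^{-3/5}$, and let $W=[t_0-1,t_0+1]$. Put $B=\exp\{C_0(1+|t_0|)\}$, with $C_0\ge1$ so large that on $W$
$$p_0/B\le p\le Bp_0,\qquad|p'|,|p''|\le Bp_0,\qquad1/B\le V''\le B.$$
Since $p(t)\le Ce^{-ct^2}$, we have $B=n^{o(1)}$ uniformly in $t_0$, and
$$\sup_{t_0}B^kp_0^{0.1}<\infty\quad\text{for every fixed }k.\tag{4.8}$$
We write $u\lesssim v$ when $u\le B^Cv$, with $C$ depending on $G$ only.

Let $D\ge1$ be a constant to be chosen, and define $\delta,\eta>0$ by
$$\delta^3=D\varepsilon_np_0^{-0.9},\qquad\eta^2=\frac{\log n}{np_0\delta^5}=D^{-5/3}p_0^{1/2}.$$
Then
$$\delta\le n^{-0.02+o(1)},\qquad\theta\le n^{-0.03}p_0\delta^3.\tag{4.9}$$
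By (4.8), for any prescribed $k$ we can choose $D$ so that $\eta\le B^{-k}$ for all $t_0$.

**Lemma 4.3.** *Put $M=8B^2$. If $D$, and then $n$, are large enough in terms of $G$, the following hold whenever $\delta\le h\le2\delta$ and $[t,t+3h]\subset W$:*

1. *$\Delta_h^3Z(t)\ge-Mp_0h^3$;*
2. *$\Delta_h^3Z(t)\le-p_0h^3/M$, provided that $S\ge p_0h^4$ on $[t,t+3h]$.*

*Proof.* Let $m_j=F_y(t+jh)-F_y(t+(j-1)h)$ for $j=1,2,3$. For $j=1,2$, let
$$u_j(s)=\Big(1-\frac{|s-t-jh|}h\Big)_+,\qquad Q_j=\int u_j\,dF_y.$$
Set
$$\Gamma=\frac{m_1-m_2}{Q_1}-\frac{m_2-m_3}{Q_2}=\frac{m_1-2m_2+m_3}{Q_1}+\frac{(m_2-m_3)(Q_2-Q_1)}{Q_1Q_2}.$$
A bar will denote the same quantities computed for $G$ in place of $F_y$.

*Step 1: comparison of $\Gamma$ with $\bar\Gamma$.* Each $u_j$ is a mixture of indicators of intervals. So (4.4) and (4.9) give
$$|m_j-\bar m_j|,\ |Q_j-\bar Q_j|\lesssim n^{-0.015}p_0h^2.$$
In particular, $p_0h/(2B)\le Q_j\le2Bp_0h$. The bounds on $p'$ and $p''$ give
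$$|\bar m_1-2\bar m_2+\bar m_3|\lesssim p_0h^3,\qquad|\bar m_2-\bar m_3|,\ |\bar Q_2-\bar Q_1|\lesssim p_0h^2.$$
Since $\Delta_h^3Z(t)=(\bar m_1-2\bar m_2+\bar m_3)-(m_1-2m_2+m_3)$, the second formula for $\Gamma$ yields
$$\Big|\frac{\Delta_h^3Z(t)}{Q_1}-(\bar\Gamma-\Gamma)\Big|\le B^Cn^{-0.015}h^2\le\frac{h^2}{8B}.\tag{4.10}$$

*Step 2: the value of $\bar\Gamma$.* Integration by parts gives
$$\frac{\bar m_j-\bar m_{j+1}}{\bar Q_j}=h\,\frac{\int V'u_jp\,ds}{\int u_jp\,ds}.$$
On the support of $u_j$, the oscillation of $V'$ and the relative oscillation of $p$ are both $\lesssim h$. Removing $p$ from the last fraction therefore changes it by $\lesssim h^2$. Since $u_2=u_1(\cdot-h)$ and $h/B\le V'(s+h)-V'(s)\le Bh$, we obtain
$$-2Bh^2\le\bar\Gamma\le-\frac{h^2}{2B}.\tag{4.11}$$

*Step 3: two perturbations.* Take
$$q=r\Big(\frac{u_1}{Q_1}-\frac{u_2}{Q_2}\Big),\qquad r=\pm\eta p_0h^4,\qquad y'=y+q(y).$$
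Then $|q'|\lesssim\eta h^2$, so $q\in\mathcal Q$. Also $\sum q(y_i)=0$. The map $s\mapsto s+q(s)$ is increasing, maps $[t,t+3h]$ onto itself, and is the identity elsewhere. Hence $S_{y'}=S$ outside this interval.

Arrange the coordinates of $y$ in increasing order. Since $q$ changes sign once, every partial sum $\frac1n\sum_{i\le k}q(y_i)$ lies between $0$ and $r$. The identity
$$\sum_i(s-y_i)_+=\max_{0\le k\le n}\sum_{i\le k}(s-y_i),$$
applied to $y$ and $y'$, gives $S_{y'}\ge S+\min(r,0)$. By (2.1), $y'\in\Pi_n$ whenever $r>0$. Since $\eta\le1$, the same is true for $r<0$ under the assumption of part 2.

We have $\int q'\,dF_y=r\Gamma/h$ and $\int q'^2\,dF_y\lesssim\eta^2p_0h^5$, while $\log n/n\le\eta^2p_0h^5$. Thus, when $y'\in\Pi_n$, inequality (4.6) gives
$$\operatorname{sign}(r)\,\Gamma\le B^C\eta h^2\le\frac{h^2}{8B}.\tag{4.12}$$
The last inequality holds for a suitable $D$, because the exponent $C$ does not depend on $D$.

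With $r>0$, the bounds (4.10)–(4.12) give $\Delta_h^3Z(t)\ge-3Bh^2Q_1$. With $r<0$, they give $\Delta_h^3Z(t)\le-h^2Q_1/(4B)$. The bounds on $Q_1$ complete the proof. $\square$

## 4.4 Concentration in the Kolmogorov Distance

To apply Appendix A, we need to know that $S/p_0$ is small on $W$. Suppose $t_0\le0$. Use $Z\le G$ to the left of $-\log n$, and (4.4) to the right. By (4.2), for $t\in W$,
$$S(t)\le\frac Cn+C\int_{-\log n}^t\big(\sqrt{\theta G(s)}+\theta\big)\,ds\lesssim\sqrt{\theta p_0}+\theta\log n.$$
The case $t_0>0$ is symmetric, since $S(t)=-\int_t^\infty Z\,ds$. As $\theta/p_0\le n^{-0.09}$, we get
$$0\le S/p_0\le n^{-0.04}\quad\text{on }W.$$

In view of (4.9), Lemma 4.3 and $M=n^{o(1)}$, Proposition A.1 applies to $S(t_0+\cdot)/p_0$. Using (4.8), we conclude that
$$|Z(t_0)|\le CM^{10}p_0\delta^3=C'DB^{20}p_0^{0.1}\varepsilon_n\le C''\varepsilon_n.$$
This holds at every point of the interval $\{p\ge n^{-3/5}\}$. By (4.2), its complement has $G$-mass at most $Cn^{-3/5}$, so monotonicity of $F_y$ and $G$ extends the bound to the whole line. Enlarging the constant to cover small $n$, we arrive at the upper bound.

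**Theorem 4.4.** *Let $G$ have mean zero and density $e^{-V}$, where $V\in C^2(\mathbf R)$ satisfies (4.1). If $Y$ is uniformly distributed on $\Pi_n(G)$, then*
$$\mathbf P\{\rho(F_Y,G)>C\varepsilon_n\}\le\frac2n,\qquad\mathbf E\rho(F_Y,G)\le C\Big(\frac{\log n}n\Big)^{3/5},$$
*where $C$ depends on $G$ only.*

# Chapter 5. Applications

Below, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

## 5.1 The Fastest Rate for Convex Bodies

We can now answer the Problem.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$,*
$$c\Big(\frac{\log n}n\Big)^{3/5}\le\inf\mathbf EL(F_n,F)\le\inf\mathbf E\rho(F_n,F)\le C\Big(\frac{\log n}n\Big)^{3/5}.$$
*Here the infima run over all exchangeable log-concave distributions on $\mathbf R^n$ with $\operatorname{Var}(X_1)=1$. The same bounds hold if one admits only those that are uniform on a convex body.*

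For the Kolmogorov distance, the condition on the variance is only a normalization.

*Proof.* Theorem 3.2 with $G=F$ gives $\mathbf E\rho(F_n,F)\ge c\varepsilon_n$ for large $n$. For the remaining $n$, use $\rho(F_n,F)\ge\frac1{2n}$. The density of $F$ is at most $1$, so $L(F_n,F)\le\rho(F_n,F)\le2L(F_n,F)$.

For the upper bound, take the vector $X$ in (4.3) with $G=\Phi$. Theorem 4.4 gives
$$\mathbf E\rho(F_n,\Phi)\le C\varepsilon_n+\theta\le C'\varepsilon_n.$$
By Jensen's inequality, $\rho(F,\Phi)$ obeys the same bound, so $\mathbf E\rho(F_n,F)\le2C'\varepsilon_n$. Rescaling to variance one does not change this distance. $\square$

## 5.2 The Kolmogorov–Smirnov Statistic for Isotropic Bodies

The body in (4.3) is thin in the direction $\mathbf 1$. Stretching it to isotropic position adds a common random shift to the observations, and at the scale $n^{-1/2}$ this shift is the only fluctuation that remains.

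**Corollary 5.2.** *Let $\zeta$ be a log-concave random variable with mean zero and variance one. There are isotropic, exchangeable, log-concave vectors in $\mathbf R^n$, defined jointly with $\zeta$, for which*
$$\mathbf E\sup_t\big|\sqrt n\,(F_n(t)-F(t))+\zeta\varphi(t)\big|\to0\qquad(n\to\infty).$$
*In particular, there are isotropic permutation-invariant convex bodies for which $\sqrt n\,\rho(F_n,F)$ converges in law to the uniform distribution on $[0,\sqrt{3/(2\pi)}\,]$.*

*Proof.* Let $Y$ be uniform on $\Pi_n(\Phi)$ and independent of $\zeta$. It has mean zero. By exchangeability, its covariance matrix is $s_n^2$ times the projection onto $\mathbf 1^\perp$, where $s_n^2=\mathbf E|Y|^2/(n-1)$. By (2.2) and Theorem 4.4,
$$1\ge\frac{\mathbf E|Y|^2}n\ge\mathbf E\int\min(t^2,\log^2n)\,dF_Y(t)\ge1-C\varepsilon_n\log^2n.$$
Thus $s_n=1+o(n^{-1/2})$.

The vector $X=Y/s_n+\zeta\mathbf 1/\sqrt n$ is isotropic, exchangeable and log-concave. Its empirical distribution function is $F_n(t)=F_Y(s_n(t-\zeta/\sqrt n))$, so
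$$\sup_t\Big|F_n(t)-\Phi(t)+\frac{\zeta\varphi(t)}{\sqrt n}\Big|\le\rho(F_Y,\Phi)+C|s_n-1|+\frac{C\zeta^2}n.$$
The right side has mean $o(n^{-1/2})$. Since $\mathbf E\zeta=0$, it follows that $\rho(F,\Phi)=o(n^{-1/2})$ as well, which proves the first claim.

If $\zeta$ is uniform on $[-\sqrt3,\sqrt3]$, then $X$ is uniform on a prism over the permutohedron, and $\sqrt n\,\rho(F_n,F)\to|\zeta|/\sqrt{2\pi}$ in probability. $\square$

# References

[1] Arnese, M., and Lacker, D. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460 (2026).

[2] Balabdaoui, F., and Wellner, J. A. A Kiefer–Wolfowitz theorem for convex densities. *IMS Lecture Notes Monogr. Ser. 55* (2007), 1–31.

[3] Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474 (2026).

[4] Bobkov, S. G., and Götze, F. Concentration of empirical distribution functions with applications to non-i.i.d. models. *Bernoulli 16*, 4 (2010), 1385–1414.

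[5] Bobkov, S. G., and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc. 261*, 1259 (2019).

[6] Dümbgen, L., and Rufibach, K. Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli 15*, 1 (2009), 40–68.

[7] Dvoretzky, A., Kiefer, J., and Wolfowitz, J. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist. 27* (1956), 642–669.

[8] Groeneboom, P., Jongbloed, G., and Wellner, J. A. Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist. 29*, 6 (2001), 1653–1698.

[9] Kabluchko, Z., Prochno, J., and Sonnleitner, M. A probabilistic approach to Lorentz balls. arXiv:2303.04728 (2023).

[10] Kim, J. H. *Concentration of Empirical Distribution Functions for Dependent Data under Analytic Hypotheses.* PhD thesis, University of Minnesota, 2013.

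[11] Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, New York, 2011.

[12] Poláčik, P., Quittner, P., and Souplet, P. Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. *Duke Math. J. 139*, 3 (2007), 555–579.

# Appendix A. Non-negative Functions with One-Sided Bounds on Differences

**Proposition A.1.** *Let $M\ge1$ and $0<\delta\le(1000M)^{-1}$. Let $Z$ be bounded and measurable on $[-1,1]$, and let $S$ be a primitive of $Z$ with $0\le S\le(1000M)^{-4}$. Assume that, for intervals contained in $[-1,1]$,*

1. *$\Delta_h^3Z(t)\ge-Mh^3$ whenever $\delta\le h\le2\delta$;*
2. *$\Delta_\delta^3Z(t)\le-\delta^3/M$ whenever $S\ge\delta^4$ on $[t,t+3\delta]$.*

*Then $|Z(0)|\le CM^{10}\delta^3$, where $C$ is an absolute constant.*

*Proof. Step 1: bounding $Z$ by $S$.* Every $h\ge\delta$ equals $kh'$ for an integer $k$ and some $h'\in[\delta,2\delta]$. Then $\Delta_h^3$ is a sum of $k^3$ translates of $\Delta_{h'}^3$, so the first assumption holds for all $h\ge\delta$. In particular, for $z\ge\delta$,
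$$Z(t)\le Mz^3+3Z(t+z)-3Z(t+2z)+Z(t+3z).$$
Averaging over $z\in[h,2h]$ turns the values of $Z$ on the right into difference quotients of $S$. The inequality for $\Delta_z^3Z(t-3z)$ gives a lower bound in the same way. Hence, if $h\ge\delta$ and $[t-6h,t+6h]\subset[-1,1]$,
$$|Z(t)|\le C\Big(Mh^3+\frac1h\max_{|s-t|\le6h}S(s)\Big).\tag{A.1}$$
Taking $h=\delta$, we see that it suffices to prove $S\le CM^{10}\delta^4$ on $[-\frac12,\frac12]$.

*Step 2: rescaling.* We use the standard doubling argument (cf. [12]). Put $R=50M$, and start from a point $t\in[-\frac12,\frac12]$ with $S(t)>\delta^4$. If $S$ exceeds $2S(t)$ somewhere within distance $RS(t)^{1/4}$ of $t$, move to such a point and repeat. The process stops because $S$ is bounded. It stays inside $[-1,1]$, because the radii used sum to at most
$$\frac R{1000M}\sum_{k\ge0}2^{-k/4}<\frac12.$$
We reach a point $t_*$, where $A=S(t_*)$ is at least the starting value, such that
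$$g(s)=A^{-1}S(t_*+A^{1/4}s)$$
satisfies $g(0)=1$ and $0\le g\le2$ on $[-R,R]$.

Both assumptions remain valid for $g$ and $g'(s)=A^{-3/4}Z(t_*+A^{1/4}s)$, with $d=\delta A^{-1/4}<1$ in place of $\delta$. We shall show that
$$d\ge cM^{-5/2},\tag{A.2}$$
which is the required bound $A\le CM^{10}\delta^4$.

*Step 3: smoothing.* By (A.1) with $h=A^{1/4}$, we have $|g'|\le C_3M$ on $[-R+6,R-6]$, for an absolute $C_3\ge1$. Put $\beta=4C_3Md$. We may assume $\beta\le1/4$, since otherwise (A.2) holds. Let
$$f(s)=\mathbf E\,g\big(s+d(U_1+U_2+U_3)\big),\qquad|s|\le R-9,$$
with $U_1,U_2,U_3$ independent and uniform on $[0,1]$. Then $f'''$ is Lipschitz, and $f''''=d^{-3}\Delta_d^3g'$ almost everywhere. On $[s,s+3d]$ the function $g$ differs from $f(s)$ by at most $3\beta/4$. Since $\beta/4\ge d^4$, we obtain
$$0\le f\le2,\qquad f(0)\ge\tfrac34,\qquad f''''\ge-M,\qquad f''''\le-1/M\ \text{ on }\{f>\beta\}.$$

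*Step 4: the excursion around zero.* Let $(a,b)$ be the component of $\{f>\beta\}$ containing $0$. A fourth difference of $f$ with step $h$, taken inside this component, lies between $-16$ and $-h^4/M$. Hence $b-a\le8M^{1/4}$. In particular, $a$ and $b$ are at distance more than $2$ from the ends of the domain of $f$, and $f(a)=f(b)=\beta$.

Taylor's formula gives
$$f''(s)\le f(s+1)+f(s-1)-2f(s)+M/12\le5M$$
on $[a-1,b+1]$. Therefore $0\le\beta+f'(a)z+\frac52Mz^2$ for $|z|\le1$, and likewise at $b$. Choosing $z=\pm\sqrt{\beta/M}$, we get
$$|f'(a)|,\ |f'(b)|\le4\sqrt{\beta M}.$$

Let $s_0$ be a point of maximum of $f$ on $(a,b)$. The function $f''$ is concave on $[a,b]$, so the set where it is positive is an interval, possibly empty, which does not contain $s_0$. Thus $f$ is concave on at least one of $[a,s_0]$ and $[s_0,b]$. Comparing $f$ with its tangent at the corresponding endpoint, we find
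$$\tfrac34\le f(s_0)\le\beta+4\sqrt{\beta M}\,(b-a)\le\tfrac14+32M^{3/4}\sqrt\beta.$$
So $\beta\ge cM^{-3/2}$, which is (A.2). $\square$
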